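# A short proof of the time bounds of two-phase algorithms for L♮-convex function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For an L♮-convex function that has a minimizer, Murota and Shioura obtained tight bounds on the number of updates in each phase of the two-phase minimization algorithm. We give a self-contained proof of these bounds by three applications of the inequality that defines L♮-convexity.

## 1 Introduction and Result

This note concerns a minimization algorithm of discrete convex analysis that underlies some iterative auctions. A function $g:\mathbb{Z}^n\to\mathbb{R}\cup\{+\infty\}$ is *L♮-convex* [5] if

$$g(p)+g(q)\ \ge\ g((p+\lambda\mathbf 1)\wedge q)+g(p\vee(q-\lambda\mathbf 1)) \tag{1.1}$$

for all $p,q\in\mathbb{Z}^n$ and all integers $\lambda\ge0$. Here $\mathbf 1$ is the all-one vector, and $\wedge$ and $\vee$ are the componentwise minimum and maximum. The inequality is automatic unless $p$ and $q$ both lie in $\operatorname{dom}g=\{p\mid g(p)<+\infty\}$.

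Let $N=\{1,\dots,n\}$, and write $\chi_X$ for the characteristic vector of $X\subseteq N$. The algorithm is built from two operations on a current vector $p\in\operatorname{dom}g$.

> UP: Choose any $X\subseteq N$ minimizing $g(p+\chi_X)$. If $g(p+\chi_X)<g(p)$, replace $p$ by $p+\chi_X$ (an *up-update*). Otherwise UP *fails*.
>
> DOWN: Choose any $X\subseteq N$ minimizing $g(p-\chi_X)$. If $g(p-\chi_X)<g(p)$, replace $p$ by $p-\chi_X$ (a *down-update*). Otherwise DOWN *fails*.

> **Algorithm** TwoPhase
>
> Step 0: Start at $p:=p^\circ$, an arbitrary vector in $\operatorname{dom}g$.
>
> Up Phase: Repeat UP until it fails.
>
> Down Phase: Repeat DOWN until it fails, and then output $p$.

For $v\in\mathbb{Z}^n$ let $\|v\|_\infty^+=\max(0,v(1),\dots,v(n))$ and $\|v\|_\infty^-=\|-v\|_\infty^+$, and put

$$\eta(p,q)=\|p-q\|_\infty^++\|p-q\|_\infty^-,\qquad \mu(p^\circ)=\min\{\eta(p^*,p^\circ)\mid p^*\in\arg\min g\}.$$

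Our purpose is to give a simpler proof of the following theorem of Murota–Shioura.

**Theorem 1.1 ([7, Theorem 1.1])** *Let $g$ be an L♮-convex function with $\arg\min g\ne\emptyset$, and let $p^\circ\in\operatorname{dom}g$. Every run of* TwoPhase *from $p^\circ$ makes at most $\mu(p^\circ)$ updates in each phase, and hence at most $2\mu(p^\circ)$ updates altogether.*

A minimizer is assumed only so that $\mu(p^\circ)$ is defined. The domain may be unbounded, and ties in the choice of $X$ may be broken arbitrarily. Both bounds are attained in [7, Example 1.2].

The only earlier proof that we know, the one in [7], has three ingredients. The first is the analysis of Kolmogorov–Shioura [3, Section 2.2], which bounds the number of up-updates by the $\ell_\infty$-distance from $p^\circ$ to the smallest minimizer of $g$ on $\{q\mid q\ge p^\circ\}$, and symmetrically for down-updates. The second is an exchange inequality for the coordinates in which the difference of two vectors is largest [5, Theorem 7.7]. The third is a lemma comparing those distances with $\mu(p^\circ)$ [7, Lemma 3.4]. The related exact bounds for steepest descent [6, 8] are also proved by choosing an extremal minimizer and examining the coordinates in which it is farthest from the current vector.

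The proof in Section 3 uses none of these results, and needs no extremal minimizer or case distinction. It rests on one invariant:

$$\text{after $s$ up-updates and $t$ down-updates, $p$ minimizes $g$ over }\{q\in\mathbb{Z}^n\mid p^\circ-t\mathbf 1\le q\le p^\circ+s\mathbf 1\}. \tag{1.2}$$

Two applications of (1.1) establish the invariant, and a third shows that UP must fail once $s\ge\mu(p^\circ)$. The rest is symmetry.

The idea of proving optimality over a growing region comes from earlier work. Moriguchi–Murota–Tamura–Tardella [4, Proposition 6.1] and Tamura–Tsurumi [10, Section 8.1] use it for discrete midpoint convex and directed discrete midpoint convex functions, respectively. Their algorithms search an $\ell_\infty$-neighborhood of the current vector, and their regions are $\ell_\infty$-balls around the initial vector. What we add is a one-sided version for L♮-convex functions: UP moves the upper corner of a box and DOWN moves its lower corner, independently of each other.

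The same argument covers the variant TwoPhaseMinMin of Murota–Shioura–Yang [9]. In this variant UP takes the smallest minimizing set $X$, DOWN takes the largest one, and an operation updates $p$ if $X\neq\emptyset$ and fails otherwise. These sets exist because (1.1) with $\lambda=0$ makes the minimizing sets closed under intersection and union.

**Theorem 1.2 ([7, Theorem 1.4])** *Let $g$ be an L♮-convex function that has a componentwise smallest minimizer $p^*_{\min}$, and let $p^\circ\in\operatorname{dom}g$. Started from $p^\circ$,* TwoPhaseMinMin *makes at most $\eta(p^\circ,p^*_{\min})$ updates in each phase.*

## 2 Motivation from Auction Theory

We recall the application for which the bounds were derived in [7]. Nothing in this section is used in the proofs.

Let $N$ be a set of items, and let $m$ bidders have valuations $f_1,\dots,f_m:2^N\to\mathbb{Z}$ satisfying the gross-substitutes condition (see [2]). The *Lyapunov function* of the market is

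$$L(p)=\sum_{i=1}^m\max_{X\subseteq N}\Big\{f_i(X)-\sum_{j\in X}p(j)\Big\}+\sum_{j\in N}p(j)\qquad(p\in\mathbb{Z}^n_+),$$

with $L(p)=+\infty$ outside $\mathbb{Z}^n_+$. Ausubel [2] showed that the minimizers of $L$ are exactly the integral Walrasian equilibrium price vectors, and Murota–Shioura–Yang [9] showed that $L$ is L♮-convex.

Running TwoPhaseMinMin on $L$ therefore gives an auction that starts from any prices, first raises them, and then lowers them. This is the two-phase auction of [9]. For unit-demand bidders it goes back to Andersson–Erlanson [1]. Taking $g=L$ in Theorem 1.2 gives the following bound.

**Corollary 2.1 ([7, Corollary 2.1])** *For integer-valued gross-substitutes valuations and initial prices $p^\circ\in\mathbb{Z}^n_+$, each phase of the two-phase auction changes the prices at most $\eta(p^\circ,p^*_{\min})$ times, where $p^*_{\min}$ is the smallest equilibrium price vector.*

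## 3 Proof

The order of the operations plays no role in the argument. As in [7], we therefore treat the more general algorithm of Kolmogorov–Shioura [3].

> **Algorithm** GreedyUpDown
>
> Step 0: Start at $p:=p^\circ\in\operatorname{dom}g$.
>
> Step 1: Apply UP and DOWN in any order, discarding each operation once it has failed.
>
> Step 2: When both have failed, output $p$.

Every run of TwoPhase is a run of GreedyUpDown, so Theorem 1.1 is contained in the next statement.

**Theorem 3.1 ([7, Theorem 3.1])** *Let $g$ be an L♮-convex function with $\arg\min g\ne\emptyset$, and let $p^\circ\in\operatorname{dom}g$. Every run of* GreedyUpDown *from $p^\circ$ makes at most $\mu(p^\circ)$ up-updates and at most $\mu(p^\circ)$ down-updates.*

The two directions are symmetric. The function $\bar g(p)=g(-p)$ is L♮-convex, since (1.1) for $\bar g$ at $(p,q)$ is (1.1) for $g$ at $(-q,-p)$. Passing from $(g,p^\circ)$ to $(\bar g,-p^\circ)$ exchanges UP with DOWN and preserves the value of $\mu$.

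We write $[a,b]=\{q\in\mathbb{Z}^n\mid a\le q\le b\}$. For use in Section 4, we allow components $-\infty$ in $a$ and $+\infty$ in $b$.

**Lemma 3.2** *Let $g$ be L♮-convex, and let $p\in[a,b]\cap\operatorname{dom}g$ minimize $g$ over $[a,b]$.*

(i) *If $X\subseteq N$ minimizes $g(p+\chi_X)$, then $p+\chi_X$ minimizes $g$ over $[a,b+\mathbf 1]$.*

(ii) *If $X\subseteq N$ minimizes $g(p-\chi_X)$, then $p-\chi_X$ minimizes $g$ over $[a-\mathbf 1,b]$.*

*Proof* By symmetry it suffices to prove (i). Clearly $p+\chi_X\in[a,b+\mathbf 1]$. Take any $q\in[a,b+\mathbf 1]$. Applying (1.1) first to $(p,q)$ with $\lambda=0$, and then to $(p,p\vee q)$ with $\lambda=1$, we get

$$
\begin{aligned}
2g(p)+g(q)&\ \ge\ g(p\wedge q)+g(p)+g(p\vee q)\\
&\ \ge\ g(p\wedge q)+g\big((p+\mathbf 1)\wedge(p\vee q)\big)+g\big(p\vee(q-\mathbf 1)\big).
\end{aligned}
$$

In the last line, the first and third vectors lie in $[a,b]$, so each has value at least $g(p)$. The second lies in $[p,p+\mathbf 1]$, so it has value at least $g(p+\chi_X)$. Cancelling $2g(p)$ gives $g(q)\ge g(p+\chi_X)$. □

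*Proof of Theorem 3.1* Initially $p$ minimizes $g$ over $[p^\circ,p^\circ]$. Applying Lemma 3.2 at each update gives the invariant (1.2): after $s$ up-updates and $t$ down-updates, $p$ minimizes $g$ over

$$B=[\,p^\circ-t\mathbf 1,\ p^\circ+s\mathbf 1\,].$$

Suppose that $s\ge\mu(p^\circ)$. Take $p^*\in\arg\min g$ with $\eta(p^*,p^\circ)\le s$, and put $\lambda=\|p^*-p^\circ\|_\infty^-$. By the definition of $\eta$,

$$p^\circ\ \le\ p^*+\lambda\mathbf 1\ \le\ p^\circ+s\mathbf 1 .$$

For every $q\ge p$ the vector $(p^*+\lambda\mathbf 1)\wedge q$ therefore lies in $B$, and (1.1) yields

$$g(p^*)+g(q)\ \ge\ g\big((p^*+\lambda\mathbf 1)\wedge q\big)+g\big(p^*\vee(q-\lambda\mathbf 1)\big)\ \ge\ g(p)+g(p^*).$$

Thus $g(q)\ge g(p)$ for all $q\ge p$, so no up-update is possible. Hence $s$ never exceeds $\mu(p^\circ)$. By symmetry, neither does $t$. □

This completes the proof of Theorem 1.1. Theorem 1.2 is deduced in [7] by adding $\varepsilon\sum_jp(j)$ to $g$. We use the same device in lexicographic form, which avoids choosing $\varepsilon$.

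*Proof of Theorem 1.2* The two proofs above only add, compare and cancel function values. They therefore remain valid when the finite values lie in $\mathbb{R}^2$ with the lexicographic order. Define

$$G(p)=\Big(g(p),\ \sum_{j\in N}p(j)\Big)\qquad(p\in\operatorname{dom}g),$$

and $G(p)=+\infty$ elsewhere. The two vectors on the right of (1.1) sum to $p+q$, so $G$ satisfies (1.1). The only minimizer of $G$ is $p^*_{\min}$.

The only set minimizing $G(p+\chi_X)$ is the smallest set minimizing $g(p+\chi_X)$. Likewise, the only set minimizing $G(p-\chi_X)$ is the largest set minimizing $g(p-\chi_X)$. In both cases the minimum is less than $G(p)$ exactly when this set is nonempty. Hence TwoPhaseMinMin on $g$ is TwoPhase on $G$, and Theorem 1.1 for $G$ gives the claim. □

## 4 Concluding Remark

Lemma 3.2 also proves the known fact that the output is optimal [3], and it determines the length of the down phase exactly. Put

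$$\mu^-(p^\circ)=\min\{\|p^*-p^\circ\|_\infty^-\mid p^*\in\arg\min g\}.$$

Since $\mu^-(p^\circ)\le\mu(p^\circ)$, part (ii) below sharpens the bound for the down phase in Theorem 1.1.

**Proposition 4.1** *Let $g$ be an L♮-convex function with $\arg\min g\ne\emptyset$, and let $p^\circ\in\operatorname{dom}g$ be the initial vector.*

(i) GreedyUpDown, *and in particular* TwoPhase, *outputs a minimizer of $g$.*

(ii) *The down phase of* TwoPhase *makes exactly $\mu^-(p^\circ)$ updates.*

*Proof* Suppose that $p$ minimizes $g$ over $[a,b]$ and that UP fails at $p$. Then Lemma 3.2 (i) applies with $X=\emptyset$ any number of times, so $p$ minimizes $g$ over $\{q\mid q\ge a\}$. A failure of UP thus removes the upper bound of the box in (1.2), and the lemma preserves this at later updates. A failure of DOWN removes the lower bound in the same way. By Theorem 3.1 both operations eventually fail, and the box is then $\mathbb{Z}^n$. This proves (i).

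In TwoPhase, UP fails before the down phase begins. After $t$ down-updates, $p$ therefore minimizes $g$ over $\{q\mid q\ge p^\circ-t\mathbf 1\}$. So $p\in\arg\min g$ if and only if this set meets $\arg\min g$, that is, if and only if $t\ge\mu^-(p^\circ)$. By (i) the algorithm does not stop before this happens, and at a minimizer no further update is possible. This proves (ii). □

The same proof applies to the function $G$ of Section 3. Under the assumptions of Theorem 1.2, it shows that TwoPhaseMinMin outputs $p^*_{\min}$ after exactly $\|p^*_{\min}-p^\circ\|_\infty^-$ down-updates.
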